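# Triggered Versus Random User Selection: Tight Complexity Bounds via a Disagreement Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server that minimizes an average of $n$ convex losses can poll its users at random, or it can let a trigger at each user decide who uploads. We determine the worst-case cost of both mechanisms in high dimension. Let $\kappa$ be the ratio of the *average* smoothness constant to the strong convexity constant, with the individual constants unknown. Let $\ell=\ln(1/\epsilon)$ for a small accuracy $\epsilon\le1/\kappa$. With $b$ uploads per round, deterministic triggered selection takes $\Theta((n/b+\sqrt{n\kappa/b})\ell)$ rounds. Randomized polling, which is the usual incremental oracle model, takes $\Theta(n\kappa^{1/3}\ell^{2/3})$ uploads when $\ell\le\kappa\le n^3/\ell^2$, compared with the $O(n\sqrt\kappa\,\ell)$ bound available before. Each mechanism therefore beats the other by a polynomial factor in some regime. Both optimal algorithms reuse stale information until its error exceeds a threshold computed from the disagreement between server-side models. The lower bounds need no linear-span assumption.

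## I. Introduction

In federated learning (FL), a server trains a model on data that remain with a large number of users. The uplink is usually the scarce resource, so only a few users upload in each round. Two lines of work address how these users should be chosen.

The first relies on random selection. If the smoothness constant $L_i$ of every user is known, importance sampling and acceleration give $O((n+\sqrt{n\kappa})\ell)$ uploads [2], [3]. When the $L_i$ are unknown, one can try to learn the sampling distribution during training [4], [5]. To our knowledge, the best worst-case guarantee in terms of the average constant is then still $O(n\sqrt\kappa\,\ell)$, the cost of the accelerated full-gradient method. It has been open whether adaptive sampling can recover the rate available with known constants.

The second lets a user upload only when its last report has become inaccurate [6]–[8]. LAG [6] provably saves uploads for certain profiles of smoothness constants, and its authors ask for guarantees in broader settings. The difficulty of bounding how often a trigger fires is stressed in [7]. The deterministic lower bound of [9] does not apply, because a trigger inspects all users without counting them as uploads. Recent studies of capped or costly participation [10], [11] concern selection by the server. We know of no tight bound on what deterministic triggers can achieve with a given uplink capacity.

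Wang, Fang, Li and Eldar [1] introduced conditionally-triggered user selection (CTUS) for networks of servers. Its threshold is the disagreement between a server's model and a weighted average of neighboring models. The error caused by stale gradients is then bounded by a quantity that the convergence analysis already controls. They prove linear convergence and observe savings over random selection in experiments. They do not study minimax complexity.

In this paper we use this idea to answer both questions. An accelerated method keeps two copies of the model even on a single server, and we build the threshold from their disagreement. We show that this disagreement pays both for the error of silent users and for the corrections made by the others. One outer loop then yields an optimal triggered algorithm and an optimal polling algorithm.

Section II states the models and Section III reviews the baselines. The algorithms appear in Section IV and the results in Section V. Sections VI and VII prove the upper and lower bounds, using three lemmas from the appendices. Section VIII concludes.

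## II. Problem Formulation

### A. Function Assumptions

We consider

$$\min_{x\in\mathbb R^d}\ F(x)=\frac1n\sum_{i=1}^n f_i(x)+\frac\mu2\|x\|^2 .$$

Each $f_i$ is convex with an $L_i$-Lipschitz gradient, and $\frac1n\sum_iL_i\le L$. The constants $\mu$ and $L$ are known, and $\kappa=L/\mu\ge1$. The $L_i$ are unknown. User $i$ accesses its loss through an oracle that returns $f_i(x)$ and $\nabla f_i(x)$.

A point $\hat x$ is *$\epsilon$-accurate* if $\|\hat x-x^*\|\le\epsilon\|x^*\|$, where $x^*$ minimizes $F$. Throughout, $n\ge2$, $\ell=\ln(1/\epsilon)$ and $\epsilon\le\min\{\epsilon_0,1/\kappa\}$, with $\epsilon_0$ a sufficiently small absolute constant.

### B. Selection Frameworks

A *triggered protocol* is deterministic and proceeds in rounds. Each round begins with a signalling phase. In it, the server may broadcast arbitrary data, and the users may call their oracles and send bits, in any interactive pattern. At the end of the round, a set $S$ of users named by the server uploads simultaneously. An upload may contain anything the user has seen. The server produces the output.

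We write $R$ and $U$ for the worst-case numbers of rounds and uploads. The protocol has *capacity* $b\in\{1,\dots,n\}$ if always $|S|\le b$. It has *budget* $s\ge1$ if every run uses at most $s$ signalling bits and $2^s$ oracle calls. This covers threshold rules, selection by quantized losses or gradient norms, and local training. It also covers several servers, which can be merged into one.

A *polling algorithm* may be randomized but has no signalling. It chooses pairs $(i,x)$ adaptively and receives $f_i(x)$ and $\nabla f_i(x)$. Each query counts as one upload.

## III. Overview of CTUS and Random Selection

### A. CTUS

In [1], server $j$ holds a model $x_j$ and mixes it with its neighbors' models using weights $w_{jj'}$. A user uploads when the squared change of its gradient estimate exceeds $\rho\|\sum_{j'}w_{jj'}x_{j'}-x_j\|^2$. Otherwise the server reuses the old estimate. The threshold vanishes at the solution, so it needs no prescribed decay schedule.

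### B. Random Selection

Suppose that all $L_i=L$. With batches of size $b$, Katyusha [2] reduces the expected objective gap by a factor $\epsilon'$ using $O((n+b\sqrt\kappa+\sqrt{n\kappa})\ln(1/\epsilon'))$ component gradients. Taking $\epsilon'=\epsilon^2/(4\kappa)$, it is $\epsilon$-accurate with probability at least $1/2$ after

$$O\big((n/b+\sqrt\kappa+\sqrt{n\kappa}/b)\,\ell\big)\tag{1}$$

rounds of capacity $b$. We use this result only for comparison.

## IV. Proposed Algorithms

### A. Summary of Algorithms

The server keeps an affine minorant $a_i\le f_i$ for each user. These define the model

$$\Gamma(u)=\frac1n\sum_ia_i(u)+\frac\mu2\|u\|^2\le F(u).$$

At a point $x$, the *innovation* of user $i$ is described by

$$\Delta_i=f_i(x)-a_i(x),\qquad h_i=\nabla f_i(x)-\nabla a_i,\qquad \hat L_i=\frac{\|h_i\|^2}{2\Delta_i},$$

with $\hat L_i=0$ if $\Delta_i=0$. Since $f_i-a_i$ is nonnegative and $L_i$-smooth, $\|h_i\|^2\le2L_i\Delta_i$. Hence $\hat L_i\le L_i$.

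**Algorithm 1 (outer loop).** The input is $\Lambda\in[4\mu,4L]$. Set

$$\lambda=\Lambda-\mu,\quad \theta=\sqrt{\mu/\Lambda}\le\tfrac12,\quad \beta=\frac{1-\theta}{1+\theta},\quad K=\Big\lceil\frac4\theta\ln\frac{4\kappa}\epsilon\Big\rceil .$$

Every user first uploads its tangent at $0$, which becomes $a_i$. Put $x_0=x_{-1}=0$ and $\eta_0=\|\nabla F(0)\|^2/(2\Lambda)$. If $\eta_0=0$, output $0$. Otherwise run the following steps for $k=1,\dots,K$ and output $x_K$.

1. Set $y_k=x_{k-1}+\beta(x_{k-1}-x_{k-2})$ and $\tau_k=\theta\eta_{k-1}/60$.
2. The *trial point* $x$ minimizes $\Gamma(u)+\frac\lambda2\|u-y_k\|^2$, and $V$ denotes the minimum value. An inner loop corrects the minorants, recomputing $x$ each time, until it accepts a trial point with
$$F(x)-\Gamma(x)=\frac1n\sum_i\Delta_i\le3\tau_k.\tag{2}$$
3. Set $x_k=x$, $p_k=\frac\Lambda2\|x_k-y_k\|^2$, $e_k=\frac\Lambda2\|x_k-x_{k-1}\|^2$, and
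$$\eta_k=\max\{(1-\theta)\eta_{k-1}+p_k,\ e_k\}.\tag{3}$$

To *correct* a set $S$, the server adds $\omega_i(\Delta_i+\langle h_i,\cdot-x\rangle)$ to $a_i$ for each $i\in S$, where $\omega_i\in[0,1]$. The result is a convex combination of $a_i$ and a tangent, so it remains a minorant. The function minimized in Step 2 has Hessian $\Lambda I$. Therefore $V$ increases by exactly

$$\frac1n\sum_{i\in S}\omega_i\Delta_i-\frac1{2\Lambda n^2}\Big\|\sum_{i\in S}\omega_ih_i\Big\|^2.\tag{4}$$

The server chooses and announces weights that maximize (4). We call the resulting nonnegative increase the *gain*.

**Algorithm 2 (triggered inner loop).** Use $\Lambda=\max\{4\mu,2bL/n\}$. Each round runs as follows.

1. The server broadcasts $x$ and $\tau_k$.
2. User $i$ sends one bit, requesting a slot if $\Delta_i>\tau_k(1+\hat L_i/L)$.
3. If there are at most $b$ requests, $S$ consists of all requesting users. Otherwise $S$ consists of any $b$ of them. Users in $S$ upload $(\Delta_i,h_i)$.
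4. If there were at most $b$ requests and $\sum_{i\in S}\Delta_i\le n\tau_k$, accept $x$ and leave the minorants unchanged. Otherwise correct $S$.

**Algorithm 3 (polling inner loop).** Use $\Lambda=\max\{4\mu,\ L/n,\ L/(\kappa\ell^2)^{1/3}\}$. Keep weights $w_i$, initially $n\Lambda$, across all outer iterations. Each step runs as follows.

1. With probability $1/(2n)$, query all users at $x$. For every $i$ with $\hat L_i>w_i$, set $w_i=2\hat L_i$. Accept $x$ if (2) holds.
2. Otherwise draw $i$ with probability proportional to $w_i$, query it at $x$, and correct $\{i\}$.

### B. Rationale Behind the Threshold

Define $z_k=x_{k-1}+(x_k-x_{k-1})/\theta$. Then

$$y_k=\frac{x_{k-1}+\theta z_{k-1}}{1+\theta},\qquad e_k=\frac{\mu\|z_k-x_k\|^2}{2(1-\theta)^2}.\tag{5}$$

Thus $x$ and $z$ play the role of two neighboring servers. The quantity $p_k$ measures the distance of the new model from their weighted average, as in CTUS, and $e_k$ measures their mutual disagreement. Both can become small temporarily, which would let users with negligible innovations fill the slots. The memory in (3) prevents this.

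### C. Discussions

Several ingredients are known. The outer loop is an inexact accelerated proximal point method [12], [13]. A different way to avoid its usual logarithmic overhead is given in [14]. The corrections are dual ascent steps as in SDCA and MISO [15], [16], and they act like the null steps of a bundle method. Thresholds with memory appear in [6], [17], and randomly timed full passes in [18].

The new step is Lemma 2 below. It bounds the total gain, measured in units of the disagreement threshold, for every way of selecting users.

## V. Complexity Results

Below, $c$ and $C$ are positive absolute constants.

**Theorem 1.** *Algorithms 1 and 2 form a triggered protocol of capacity $b$. In every dimension, and for every choice of the admitted users, it returns an $\epsilon$-accurate point in*

$$O\big((n/b+\sqrt{n\kappa/b})\,\ell\big)$$

*rounds. In each round, each user makes at most one oracle call and sends at most one signalling bit.*

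**Theorem 2.** *Algorithms 1 and 3 form a polling algorithm whose output is $\epsilon$-accurate. In every dimension, its expected number of queries is*

$$O\big((n+\sqrt{n\kappa})\,\ell+n\kappa^{1/3}\ell^{2/3}\big).$$

**Theorem 3.** *Suppose that a triggered protocol with budget $s$ is $\epsilon$-accurate on every instance with $L_1=\dots=L_n=L$ in a dimension $d\ge Cs(n\kappa R/\epsilon)^5$. Then*

$$U\ge cn\ell\qquad\text{and}\qquad U\cdot\min\{R,U\}\ge cn\kappa\ell^2 .$$

**Theorem 4.** *Let $d\ge(n\kappa/\epsilon)^C$. A polling algorithm that is $\epsilon$-accurate with probability at least $1/2$ on every instance needs at least $cn\kappa^{1/3}\ell^{2/3}$ queries in the worst case.*

Since $U\le bR$, Theorem 3 shows that Theorem 1 is optimal for every $b$ among protocols whose budget is independent of $d$. When $\ell\le\kappa\le n^3/\ell^2$, the last term of Theorem 2 dominates, and Theorem 4 shows that it is optimal. For larger $\kappa$, Theorem 2 recovers the rate of importance sampling with known constants.

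The two mechanisms are incomparable.

- *Triggers can be better.* For $\kappa=n$, $\epsilon=1/n$ and $b=1$, Algorithm 2 uses $O(n\log n)$ uploads. Every polling algorithm needs $\Omega(n^{4/3})$.
- *Sampling can be better.* For equal $L_i$, $\kappa\ge n$ and $b=\lceil\sqrt n\rceil$, the bound (1) is $O(\sqrt\kappa\,\ell)$ rounds. Every triggered protocol needs $\Omega(n^{1/4}\sqrt\kappa\,\ell)$.

Theorem 3 also shows that $R=O(\sqrt\kappa\,\ell)$ forces $U=\Omega(nR)$. At the round complexity of the accelerated gradient method, no deterministic trigger saves more than a constant factor in the worst case.

## VI. Proof of Theorems 1 and 2

The following lemmas are proved in Appendices A and B. They hold for every inner loop that respects (2).

**Lemma 1.** *The output of Algorithm 1 is $\epsilon$-accurate, and $\eta_k\le80\kappa\eta_0$ after every completed iteration $k$.*

**Lemma 2.** *Let $G_k$ be the total gain so far in iteration $k$. At every moment of the run, $\sum_kG_k/\tau_k\le960K$.*

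### A. The Triggered Algorithm

When Algorithm 2 accepts, the admitted users contribute at most $n\tau_k$ to $\sum_i\Delta_i$. The silent users contribute at most $\tau_k\sum_i(1+L_i/L)\le2n\tau_k$. Hence (2) holds.

We claim that every other round has gain at least $b\tau_k/(2n)$. Recall that $bL/(\Lambda n)\le1/2$.

*1) More than $b$ requests.* Take $\omega_i=(1+\hat L_i/L)^{-1}$. Then $\omega_i\Delta_i>\tau_k$ and $\omega_i\hat L_i\le L$ for $i\in S$, so

$$\Big\|\sum_S\omega_ih_i\Big\|^2\le2b\sum_S\omega_i^2\hat L_i\Delta_i\le2bL\sum_S\omega_i\Delta_i .$$

Thus (4) is at least $\frac1{2n}\sum_S\omega_i\Delta_i\ge b\tau_k/(2n)$.

*2) At most $b$ requests.* Here $\sum_S\Delta_i>n\tau_k$. Take $\omega_i=b/n$. Cauchy–Schwarz gives $\|\sum_Sh_i\|^2\le2nL\sum_S\Delta_i$. Thus (4) is at least $\frac b{2n^2}\sum_S\Delta_i\ge b\tau_k/(2n)$.

By Lemma 2, the number of rounds is at most $\lceil n/b\rceil+K+1920nK/b$. We have $K=O(\ell/\theta)$ and $n/(b\theta)=\max\{2n/b,\sqrt{2n\kappa/b}\}$. Together with Lemma 1, this proves Theorem 1. ∎

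### B. The Polling Algorithm

If $w_i$ has changed $j\ge1$ times, then $2^jn\Lambda\le w_i\le2L_i$. Hence $j\le2^{j-1}\le L_i/(n\Lambda)$, and there are at most $L/\Lambda$ changes in total. Also $W=\sum_iw_i\le n^2\Lambda+2nL\le3n^2\Lambda$.

Let $X$ be the number of acceptances, plus the number of weight changes, plus $\sum_kG_k/\tau_k$. It never decreases, and $X\le961K+L/\Lambda$ by Lemma 2. We show that each step raises $X$ by at least $1/(8n)$ in conditional expectation.

If (2) holds, or if some $\hat L_i>w_i$, a full pass raises $X$ by at least one. Such a pass has probability $1/(2n)$.

Otherwise, take $\omega_i=n\Lambda/(2w_i)$ in (4). This shows that drawing $i$ gains at least $\Lambda\Delta_i/(4w_i)$. The expected gain is therefore at least

$$\frac12\sum_i\frac{w_i}W\cdot\frac{\Lambda\Delta_i}{4w_i}\ge\frac{3n\Lambda\tau_k}{8W}\ge\frac{\tau_k}{8n}.$$

It follows that the expected number of steps is at most $8n(961K+L/\Lambda)$. Each step costs at most $3/2$ queries in conditional expectation, and initialization costs $n$. The total is $O(n\ell\sqrt{\Lambda/\mu}+nL/\Lambda)$. Substituting $\Lambda$ and applying Lemma 1 proves Theorem 2. ∎

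## VII. A Further Analysis: The Limits of User Selection

Both lower bounds use a chain of links in nearly orthogonal directions. Splitting a chain among users follows [9], and hiding links at random users follows [19]. Against triggers we add *decoys*: the users who upload together receive a common false direction, while their signals are the same as for the true one.

### A. Hard Instances

Scaling the losses and $\mu$ together changes neither $\kappa$ nor $x^*$, so we may choose $L$ freely. For an integer $m$ fixed below, put

$$\nu=\frac\epsilon{3\kappa},\qquad\delta=\frac\nu{nm},\qquad\zeta=\frac{\delta^2}8 .$$

Unit vectors are *separated* if their pairwise inner products are at most $\zeta$ in absolute value. For $v$ uniform on $\{\pm d^{-1/2}\}^d$ and fixed $x$, Hoeffding's inequality gives

$$\mathbb P\big(|\langle v,x\rangle|>\zeta\|x\|\big)\le2e^{-d\zeta^2/2}.\tag{6}$$

For unit vectors $v,u,v_0$, define a *link* and a *base loss*:

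$$\phi_{v,u}(x)=\tfrac12\big(\langle v-u,x\rangle-\delta\|x\|\big)_+^2,\qquad f^0(x)=\nu\|x\|^2-\langle v_0,x\rangle .$$

A link is continuously differentiable and vanishes outside an open convex cone. Inside that cone, direct differentiation gives

$$-2\delta I\preceq\nabla^2\phi_{v,u}(x)\preceq qq^\top,\qquad q=v-u-\delta x/\|x\|.\tag{7}$$

Along any line, a link is piecewise $C^2$. Hence (7) can be used to verify convexity and smoothness of sums of links.

Call $v$ *invisible at $x$* if $|\langle v,x\rangle|\le\frac\delta2\|x\|$. If both $v$ and $u$ are invisible at $x$, then $\phi_{v,u}$ and its gradient vanish there.

**Lemma 3.** *Consider a tree on at most $m$ separated unit vectors. It consists of a path $v_0,\dots,v_D$ with $D\ge1$ and edge weights in $[1/6,1]$, together with leaves attached to $v_0,\dots,v_{D-1}$. The weights of the leaf edges at each path vertex are positive and sum to at most $1$. Let $\mu\ge8/\kappa$ and*

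$$F(x)=\sum_{(v,u)}c_{vu}\,\phi_{v,u}(x)+f^0(x)+\frac\mu2\|x\|^2,\qquad M=D+1+\sum_{\text{leaf edges}}\frac{c_{vu}}{c_{vu}+\mu},$$

*where $c_{vu}$ is the edge weight and edges point away from $v_0$. If $v_D$ is invisible at an $\epsilon$-accurate point, then $\mu DM\ge\ell^2/450$.*

The proof is in Appendix C.

### B. Proof of Theorem 3

Take $L=8$, $\mu=8/\kappa$ and $m=R+2$.

*1) The pool.* Let $N=\lceil2^s((2^s+1)/\zeta+m+1)\rceil$. The hypothesis on $d$ implies $d>4\zeta^{-2}\ln N$. By (6) and a union bound, there is a *pool* of $N$ separated unit vectors.

Suppose that $j\ge1$ pool vectors are visible at a point. Their Gram matrix has an eigenvalue above $j\delta^2/4=2j\zeta$ and none above $1+j\zeta$, so $j<1/\zeta$. To *purge* at a point is to delete these vectors from the pool.

*2) Levels.* Remove a vector $v_0$ from the pool, and start every loss at $f^0$. Level $k\ge1$ belongs to the users whose index has the parity of $k$. There are at least $n/3$ of them. Each will have one link $\phi_{v_{k-1},u}$ added to its loss, with $u$ taken from the pool.

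One level is open at a time, starting with level 1. Let $A$ be the set of its users whose $u$ has not been chosen. All other users are *decided*. We maintain the following invariant.

> Whichever pool vectors are given to the users in $A$, every user, on receiving the broadcasts made so far, sends exactly the messages recorded so far.

All these losses are admissible. A user owns only alternate levels, so the endpoints of its links are distinct, and there will be at most $m$ of them. By (7) and $\nu\ge m\delta$, its loss is convex. Its smoothness constant is at most $4(1+m\zeta)+2m\delta^2+2\nu\le8$. The recorded messages therefore always form part of a real run, and the limits $R$, $U$ and $s$ apply.

*3) The adversary.* Decided users act according to their current losses. When a user in $A$ must send a bit, compute that bit for each possible $u$ in the pool. Record a majority value and keep only the vectors that produce it.

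Just before a set $S$ uploads, purge at all points queried so far by decided users. If $S\cap A\ne\emptyset$, remove a vector $u$ from the pool and proceed as follows.

- If $|A\setminus S|\ge n/6$, give $u$ to the users in $S\cap A$. This vector is a decoy.
- Otherwise give $u$ to all of $A$ and set $v_k=u$. After the uploads, close level $k$ and open level $k+1$.

In either case all uploaders are now decided, so their messages are determined.

Shrinking the pool and assigning pool vectors preserve the invariant. Consider the opening of level $k+1$. Its users were decided during level $k$. Hence $v_k$ and all remaining pool vectors are invisible at all their past queries. Their new links change none of their past oracle answers, and the invariant is preserved.

When the server outputs $\hat x$, purge at $\hat x$. Let $D$ be the open level, and give one pool vector $v_D$ to all of $A$. The pool never runs out: it is halved at most $s$ times and loses at most $(2^s+1)/\zeta+m$ further vectors. By the invariant, the protocol outputs $\hat x$ on the final instance.

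*4) Counting.* We always have $|A|\ge n/6$. The final objective therefore has the form in Lemma 3, with each edge weighted by the fraction of users holding it. Since $v_D$ is invisible at $\hat x$,

$$DM\ge\kappa\ell^2/3600.\tag{8}$$

We have $M\le D+1+D/\mu\le3\kappa D$. Thus (8) gives $D\ge\ell/104$, and in particular $D\ge2$.

More than $n/6$ users upload during each closed level. Hence $D\le2(D-1)\le12U/n$, which proves $U\ge cn\ell$.

Apart from $v_0$ and $v_D$, at most one vertex is created per round, and only in rounds with an upload. So $M\le\min\{R,U\}+2\le3\min\{R,U\}$. Substituting the bounds on $D$ and $M$ into (8) proves the second inequality. ∎

### C. Proof of Theorem 4

Let $D=\lfloor(\kappa\ell^2)^{1/3}/20\rfloor$, which is at least 12 by the choice of $\epsilon_0$. Take $m=D+1$, $L=8D$ and $\mu=8D/\kappa$. Independently draw $v_0,\dots,v_D$ uniformly from $\{\pm d^{-1/2}\}^d$ and owners $o_1,\dots,o_D$ uniformly from the users. Set

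$$f_i=f^0+n\sum_{k:\,o_k=i}\phi_{v_{k-1},v_k}.$$

By (7), these losses are convex and their average smoothness constant is at most $(2+\delta)^2D+2\nu\le L$.

If the vectors are separated, Lemma 3 applies with $M=D+1$. But $\mu DM\le16D^3/\kappa\le\ell^2/500$. So success requires $v_D$ to be visible at the output.

Fix the coins of an algorithm that makes at most $U=\lfloor nD/8\rfloor$ queries. Define an *ideal run* of at most $U$ queries, with a counter $j$ that starts at $0$. On a query $(i,x)$, first increase $j$ by one if $j<D$ and $i=o_{j+1}$. Then answer using only links $1,\dots,j$.

Until the counter reaches $k$, the ideal run does not depend on $v_k$. Let $\mathcal E$ be the event that the vectors are separated and that each $v_k$ is invisible at every query or output issued while $j<k$. By (6),

$$\mathbb P(\mathcal E^c)\le2\big((U+1)D+m^2\big)e^{-d\zeta^2/2}<1/4 .$$

On $\mathcal E$, the links numbered $j+2$ and above vanish at a query issued with counter $j$. Link $j+1$ is included whenever its owner is queried. Hence the ideal and real runs coincide on $\mathcal E$, and success requires the counter to reach $D$.

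When the counter first equals $j$, the owner $o_{j+1}$ is independent of the ideal history. Until that owner is queried, the answers do not depend on its identity. The conditional probability that the next increase takes at most $n/2$ queries is therefore at most $1/2$.

Reaching $D$ within $U$ queries needs at least $3D/4$ such quick increases. By comparison with a binomial variable, this has probability at most $e^{-D/8}<1/4$. The success probability over the random instance is thus below $1/2$. Averaging over the coins completes the proof. ∎

## VIII. Conclusion

We used a disagreement threshold to obtain matching upper and lower bounds for two forms of user selection. In the ill-conditioned regime, $b$ upload slots speed up deterministic triggered selection by a factor of order exactly $\sqrt b$. Random polling with unknown smoothness constants has a complexity governed by $\kappa^{1/3}$.

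The results are worst-case statements for $\epsilon\le1/\kappa$, and no experiments are reported. The lower bounds require a large polynomial dimension. The comparison counts uploads and rounds, while triggered users still evaluate their losses in every round. Protocols that combine signalling with randomization are not characterized here.

## Appendix A: Proof of Lemma 1

Let $\Phi_k=F(x_k)-F(x^*)+\frac\mu2\|z_k-x^*\|^2$. Let $\Gamma_k$ be the model when $x_k$ is accepted. For every $u$,

$$F(u)\ge\Gamma_k(u)=\Gamma_k(x_k)+\tfrac\lambda2\|x_k-y_k\|^2+\tfrac\Lambda2\|u-x_k\|^2-\tfrac\lambda2\|u-y_k\|^2.\tag{9}$$

Take $u=(1-\theta)x_{k-1}+\theta x^*$. Then $\frac\Lambda2\|u-x_k\|^2=\frac\mu2\|z_k-x^*\|^2$. By (5),

$$u-y_k=\theta\,\frac{(x^*-z_{k-1})+\theta(x^*-x_{k-1})}{1+\theta}.$$

Convexity of the squared norm and $\lambda=\Lambda(1-\theta^2)$ give

$$\tfrac\lambda2\|u-y_k\|^2\le\tfrac\mu2(1-\theta)\big(\|z_{k-1}-x^*\|^2+\theta\|x_{k-1}-x^*\|^2\big).$$

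Strong convexity gives

$$F(u)\le(1-\theta)F(x_{k-1})+\theta F(x^*)-\tfrac\mu2\theta(1-\theta)\|x_{k-1}-x^*\|^2 .$$

Insert these bounds into (9), and use (2) and $\lambda\ge\Lambda/2$. We obtain

$$\Phi_k\le(1-\theta)\Phi_{k-1}+3\tau_k-p_k/2.\tag{10}$$

Also, (5) and $\frac\mu2\|x_k-x^*\|^2\le F(x_k)-F(x^*)$ imply $e_k\le8\Phi_k$.

Put $H=\|\nabla F(0)\|^2/\mu=2\eta_0/\theta^2$ and $\gamma=1-\theta/2$. We prove by induction that

$$\Phi_k\le H\gamma^k,\qquad\Phi_k+\eta_k/2\le5H\gamma^k .$$

Both hold at $k=0$ by strong convexity. Suppose that they hold at $k-1$. Then $3\tau_k\le\frac\theta2H\gamma^{k-1}$, so (10) gives the first inequality. If $\eta_k=e_k$, the second follows from $e_k\le8\Phi_k$. Otherwise (3) and (10) give

$$\Phi_k+\eta_k/2\le(1-\theta)(\Phi_{k-1}+\eta_{k-1}/2)+3\tau_k\le5H\gamma^k .$$

Consequently $\eta_k\le10H=20\eta_0/\theta^2\le80\kappa\eta_0$. Finally, $\|\nabla F(0)\|\le2L\|x^*\|$, so

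$$\|x_K-x^*\|^2\le2\Phi_K/\mu\le8\kappa^2e^{-\theta K/2}\|x^*\|^2\le\epsilon^2\|x^*\|^2 .\qquad∎$$

## Appendix B: Proof of Lemma 2

Let $J\le K$ be the current iteration. If it is unfinished, define $\Gamma_J$, $x_J$, $p_J$, $e_J$ and $\eta_J$ from the current model and trial point. We use (2) and Lemma 1 only for earlier iterations. Put $e_0=0$, and let $\Gamma_0$ be the initial model.

Let $x'$ be the first trial point of iteration $k+1$. Expand the initial and final quadratics of that iteration about their minimizers, and evaluate both at $x_k$. This gives

$$G_{k+1}=\Gamma_{k+1}(x_k)-\Gamma_k(x_k)+\tfrac\Lambda2\|x'-x_k\|^2-e_{k+1}.\tag{11}$$

For $k=0$, we have $\Gamma_0(0)=F(0)$ and $x'=-\nabla F(0)/\Lambda$. Hence $G_1\le\eta_0$.

For $1\le k<J$, the difference of models in (11) is at most $3\tau_k$. Moreover,

$$x'-x_k=\tfrac\lambda\Lambda(y_{k+1}-y_k),\qquad y_{k+1}-y_k=(x_k-y_k)+\beta(x_k-x_{k-1}).$$

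Since $(x_k-x_{k-1})-(x_k-y_k)=\beta(x_{k-1}-x_{k-2})$, polarization yields

$$\tfrac\Lambda2\|y_{k+1}-y_k\|^2=(1+\beta)p_k+\beta(1+\beta)e_k-\beta^3e_{k-1}.$$

Therefore

$$G_{k+1}\le3\tau_k+2p_k+2e_k-e_{k+1}-\beta^3e_{k-1}.\tag{12}$$

Define $t_k=e_k/\eta_k$ and $r_k=1-(1-\theta)\eta_{k-1}/\eta_k$. Both lie in $[0,1]$. From (3) and $\beta\ge(1-\theta)^2$,

$$\frac{3\tau_k}{\eta_k}\le\theta,\qquad\frac{p_k}{\eta_k}\le r_k,\qquad\frac{e_{k+1}}{\eta_k}\ge t_{k+1}-\theta,$$

$$\frac{\beta^3e_{k-1}}{\eta_k}\ge(1-\theta)^5(1-r_k)t_{k-1}\ge t_{k-1}-5\theta-r_k .$$

Dividing (12) by $\eta_k$ gives

$$G_{k+1}/\eta_k\le7\theta+3r_k+(2t_k-t_{k-1}-t_{k+1}).$$

Summed over $k=1,\dots,J-1$, the terms in parentheses telescope to at most $2$. Also $r_k\le-\ln(1-r_k)\le\ln(\eta_k/\eta_{k-1})+2\theta$. By Lemma 1 and $\theta K\ge4\ln(4\kappa)$,

$$\sum_{k=1}^J\frac{G_k}{\eta_{k-1}}\le3+13\theta K+3\ln(80\kappa)\le16\theta K .$$

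Multiplying by $60/\theta$ proves the lemma. ∎

## Appendix C: Proof of Lemma 3

*Part I: A quadratic reference.* Let $P$ have the vertices as its columns, so that $\|P^\top P-I\|\le m\zeta\le\delta$. The columns $v'$ of $P(P^\top P)^{-1/2}$ are orthonormal and satisfy $\|v'-v\|\le\delta$. Let $\xi$ minimize

$$Q(x)=\tfrac12\sum_{(v,u)}c_{vu}\langle v'-u',x\rangle^2-\langle v_0',x\rangle+\tfrac\mu2\|x\|^2 .$$

It lies in the span of the $v'$. Write $\xi_k=\langle v_k',\xi\rangle$.

By stationarity, a leaf attached to $v_k$ with weight $c$ has coordinate $\frac c{c+\mu}\xi_k$. Let $m_k$ be one plus the sum of these factors over the leaves at $v_k$, so that $\sum_km_k=M$. Put $I_k=\mu\sum_{j\ge k}m_j\xi_j$. Summing the stationarity equations over subtrees gives

$$c_{v_{k-1}v_k}(\xi_{k-1}-\xi_k)=I_k\quad(1\le k\le D),\qquad I_0=1 .$$

Backward induction shows that all $\xi_k$ have the sign of $\xi_D$, and $I_0=1$ makes this sign positive. So the coordinates are positive and decrease along every edge. In particular $\|\xi\|\le\sqrt M\,\xi_0$. Also $1=I_0\le\mu\sqrt m\,\|\xi\|$.

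For $\alpha>0$, let $Z_k=\xi_k+\alpha I_k$. We have $\xi_{k-1}\le\xi_k+6I_k$ and $I_{k-1}=I_k+\mu m_{k-1}\xi_{k-1}$. Hence

$$Z_{k-1}\le(1+\alpha\mu m_{k-1})(1+6/\alpha)Z_k,\qquad Z_D=(1+\alpha\mu m_D)\xi_D .$$

It follows that $\xi_0\le\exp(\alpha\mu M+6D/\alpha)\,\xi_D$. Put $\sigma=\sqrt{\mu DM/8}$ and optimize over $\alpha$ to get $\xi_0\le e^{14\sigma}\xi_D$. Since $\sqrt M\le\sqrt\kappa\,\sigma\le\sqrt\kappa\,e^\sigma$,

$$\xi_D\ge\kappa^{-1/2}e^{-15\sigma}\|\xi\|.\tag{13}$$

*Part II: Comparison with $F$.* For each edge, $\nabla\phi_{v,u}(\xi)=gq$, where $g=(\langle v-u,\xi\rangle-\delta\|\xi\|)_+\le2\|\xi\|$ and $q$ is as in (7). Because $\langle v'-u',\xi\rangle\ge0$,

$$|g-\langle v'-u',\xi\rangle|\le3\delta\|\xi\|,\qquad\|q-(v'-u')\|\le3\delta .$$

The link gradient therefore differs from its quadratic counterpart by at most $11\delta\|\xi\|$. Using $\nabla Q(\xi)=0$, we obtain

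$$\|\nabla F(\xi)\|\le11m\delta\|\xi\|+2\nu\|\xi\|+\delta\le(13+\mu)\nu\|\xi\| .$$

Strong convexity then gives $\|x^*-\xi\|\le(13\kappa/8+1)\nu\|\xi\|\le\epsilon\|\xi\|$.

*Part III: Conclusion.* Let $\hat x$ be $\epsilon$-accurate, with $v_D$ invisible at $\hat x$. Then $\|\hat x-\xi\|\le3\epsilon\|\xi\|$ and $\|\hat x\|\le2\|\xi\|$. Hence

$$\xi_D\le\tfrac32\delta\|\hat x\|+3\epsilon\|\xi\|\le4\epsilon\|\xi\| .$$

With (13), this gives $e^{-15\sigma}\le4\epsilon\sqrt\kappa\le4\sqrt\epsilon\le\epsilon^{1/4}$. So $\sigma\ge\ell/60$, and $\mu DM=8\sigma^2\ge\ell^2/450$. ∎
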